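\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dr}{\mathsf{drift}}
\newcommand{\df}{\mathsf{defect}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\title{\LARGE \bf Zonotopic dynamic quantization near the data-rate limit:\\
the sharp exponent 4/3 for an unstable planar Jordan block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far reachable set-based dynamic quantization can be improved if its cells are to remain zonotopes. The plant is linear, all its eigenvalues have positive real part, its unknown inputs act through bounded sets with interior, and each transmission carries $\eps$ nats more than the data-rate limit. Accuracy is measured by the guaranteed error, which is the steady-state diameter of the cells. For a $2\times2$ Jordan block, the scheme of Li and Chong has a guaranteed error of order $\eps^{-2}$, while the classical volume bound is of order $\eps^{-1}$. We prove that the optimal order for zonotopic schemes is $\eps^{-4/3}$. The lower bound allows any number of generators and any dependence on past transmissions, and parallelograms attain it. Central symmetry is the obstruction, since trapezoids achieve $\eps^{-1}\ln(1/\eps)$. In any dimension, we obtain $O(\eps^{-2m/(m+1)})$ with parallelotopes, where $m$ is the size of the largest Jordan block. For a single block of size $n\geq3$, we prove a zonotopic lower bound of order $\eps^{-3/2+1/(2n)}$, up to a logarithmic factor.
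\end{abstract}

\section{Introduction}\label{sec:intro}
A remote estimator that receives finitely many bits per transmission can locate the state of a plant only up to a set. In \emph{dynamic quantization} \cite{brockett}, the encoder and the decoder keep such a set in common and update it as time passes. The set is propagated through the dynamics and divided into cells, and the index of the cell that contains the state is transmitted. For this to be computable, the cells are taken from a family with a simple description.

Zonotopes are a natural candidate, because they are closed under linear maps and Minkowski sums \cite{kuhn,girard}. Li and Chong \cite{li} propagate the current cell as a zonotope, enclose the result in a hyperrectangle and divide it uniformly. They show that this tolerates longer inter-transmission times than a norm-based update, and they leave analytical bounds on the quantization error for future work. Hypercubic cells remain in use in recent designs such as \cite{zamani}. For quantized scalar outputs, \cite{casini} compares parallelotopes, zonotopes and constrained zonotopes \cite{scott} in simulations. The question arises of what is lost by insisting on zonotopes.

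In terms of the smallest admissible rate, nothing is lost. The data-rate theorem \cite{hespanha,tatikonda} identifies this rate, and it is approached by boxes in Jordan coordinates, rotated in the case of complex eigenvalues, with the bits shared among the coordinates over time. What remains is the accuracy at a rate that exceeds the limit by a small margin $\eps$. The Brunn--Minkowski argument of \cite{nair} gives a lower bound of order $\eps^{-1}$ for cells of any shape. Boxes in Jordan coordinates need order $\eps^{-n}$ for a Jordan block of size $n$ (see Proposition \ref{prop:box}). We know of no earlier bound for zonotopes that lies between the two.

In this paper, we close this gap in the plane and narrow it in higher dimensions. We consider plants whose eigenvalues all have positive real part and whose unknown inputs act through bounded sets with interior. For the error that a scheme guarantees through the size of its cells, we obtain the following.
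\begin{enumerate}
\item For a $2\times2$ Jordan block, every scheme with centrally symmetric convex cells has error $\Omega(\eps^{-4/3})$. This includes zonotopes of any order, under any rule for order reduction and subdivision.
\item In every dimension, parallelotopes achieve $O(\eps^{-2m/(m+1)})$, where $m$ is the size of the largest Jordan block. Thus $4/3$ is sharp in the plane, and the exponent can always be kept below $2$.
\item For a single Jordan block of size $n\geq3$, centrally symmetric convex cells force an exponent of at least $3/2-1/(2n)$.
\item For a $2\times2$ Jordan block, trapezoids achieve $O(\eps^{-1}\ln(1/\eps))$. The loss in 1) is therefore due to the shape of the cells.
\end{enumerate}

The lower bounds start from a known rigidity property: in an exact dissection of a polygon into centrally symmetric convex pieces, no new edge direction appears (see \cite[Corollary 1]{frittmann} for the edge-to-edge case). We express this through the cone-volume measure \cite{blyz}, using the cancellation on shared faces that is classical in dissection theory \cite{hadwiger}. Our contribution is a quantitative version for coverings with a small excess volume, and its use against the shear of a Jordan block. The upper bound uses moving coordinates, a standard remedy for the wrapping effect \cite{lohner}, together with time sharing as in \cite{tatikonda}. Parallelotopes built from past outputs also occur in \cite[Theorem 3]{casini}. The additional idea here is to allocate bits so that the cell is very thin in one direction just when its coordinates are reset.

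Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:prob} states the problem and the main theorems. Section \ref{sec:lower} proves the planar lower bound, and Section \ref{sec:upper} constructs the parallelotope scheme. Other cell shapes are compared in Section \ref{sec:compare}, and Section \ref{sec:conclude} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $\Ball$ its closed unit ball, $\sigma_i$ the $i$-th basis vector, and $\oplus$ the Minkowski sum.
\item $|K|$ is the volume of a set $K$, and $\varrho(K)$ its inradius.
\item $J_n$, or $J$, is the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere.
\item $\E[X;\G]$ is the expectation of $X$ times the indicator of the event $\G$.
\item $c$ and $C$ are positive constants that may change from line to line. They depend only on the data $A,M,r,R$ of Section \ref{sec:prob}. We write $f\asymp g$ if $cg\leq f\leq Cg$.
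\end{itemize}

\subsection{Set representations and cone volumes}\label{sec:cone}
A \emph{zonotope} is a Minkowski sum of finitely many segments, called its generators. A \emph{parallelotope} is a zonotope in $\R^n$ with $n$ independent generators. We call a set \emph{symmetric} if it is compact, convex and centrally symmetric about some point. Zonotopes and ellipsoids are symmetric. By John's theorem \cite{ball}, a symmetric set with interior has an affine image that lies between $\Ball$ and $\sqrt n\,\Ball$. Polytopes are always convex with nonempty interior.

A \emph{direction function} is a continuous $F:\R^n\setminus\{0\}\to\R$ with $F(s\nu)=F(\nu)$ for all $s\neq0$. Let $K$ be a symmetric polytope with outer unit facet normals $\nu^i$. The \emph{cone volume} $\mu_i$ is the volume of the pyramid over the $i$-th facet with apex at the center, so that $\sum_i\mu_i=|K|$. We set
\begin{equation*}
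\Phi_F(K):=\sum_i\mu_iF(\nu^i).
\end{equation*}
This functional has the following properties.
\begin{enumerate}
\item \underline{Boundary form}: Wherever the origin lies,
\begin{equation}\label{eq:boundary}
\Phi_F(K)=\frac1n\int_{\partial K}F(\nu)\,z^\top\nu\,dS(z).
\end{equation}
This is clear if the origin is the center. Moving the origin has no effect, because opposite facets cancel in $\int_{\partial K}F(\nu)\nu\,dS$.
\item \underline{Affine maps}: For an invertible $Q$ and any $z\in\R^n$,
\begin{equation}\label{eq:affine}
\Phi_{F\circ Q^\top}(QK+z)=|\det Q|\,\Phi_F(K).
\end{equation}
\end{enumerate}

\section{Problem setup and approach}\label{sec:prob}
\subsection{Setup and plant}
In \cite{li}, a local observer produces an estimate $\hat x$ of the state of a linear plant with system matrix $A\in\R^{n\times n}$. One of $M\geq2$ symbols is transmitted every $T$ time units. The decoder knows neither the plant input nor the correction term of the observer. From its point of view, $z_k:=\hat x(kT)$ satisfies
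\begin{equation}\label{eq:plant}
z_{k+1}=\Lambda z_k+w_k,\quad \Lambda:=e^{AT},\quad w_k\in\mathcal W_k,
\end{equation}
where $z_0$ and the sets $\mathcal W_k$ are known.

\begin{assumption}\label{ass:A}
All eigenvalues of $A$ have positive real part.
\end{assumption}

The data-rate limit is then reached at $T^*:=\ln M/\tr A$. We keep $A$ and $M$ fixed and let $T\uparrow T^*$. The margin per transmission is
\begin{equation*}
\eps:=(T^*-T)\tr A,\quad\text{so that}\quad\det\Lambda=Me^{-\eps}.
\end{equation*}
All statements below are for $0<\eps\leq\eps_0$, where $\eps_0$ depends only on $A$, $M$ and the following $r$ and $R$.

\begin{assumption}\label{ass:W}
There are $r,R>0$ with $r\Ball\subseteq\mathcal W_k\subseteq R\Ball$ for all $k$ and all $T\in[T^*/2,T^*)$.
\end{assumption}

In \cite{li}, $\mathcal W_k$ is a hypercube of radius $\beta_{ue}^k$, and Assumption \ref{ass:W} holds whenever the input bound is positive. The inner ball also exists for the exact reachable set of a controllable plant whose input ranges over a neighborhood of zero.

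\subsection{The dynamic quantization scheme}
\begin{definition}\label{def:scheme}
A \emph{scheme} assigns a nonempty compact \emph{cell} $K_\omega\subset\R^n$ to each finite word $\omega$ over $\{1,\dots,M\}$. The cell of the empty word contains $z_0$, and for each word of length $k$,
\begin{equation}\label{eq:cover}
\Lambda K_\omega\oplus\mathcal W_k\subseteq K_{\omega1}\cup\dots\cup K_{\omega M}.
\end{equation}
The scheme is \emph{zonotopic} (\emph{symmetric}) if all its cells are zonotopes (symmetric). Its \emph{guaranteed error} is
\begin{equation*}
\Err:=\limsup_{k\to\infty}\ \max_{\omega\in\{1,\dots,M\}^k}\diam K_\omega .
\end{equation*}
\end{definition}

After the word $\omega$, the encoder sends some $j$ with $z_{k+1}\in K_{\omega j}$, and \eqref{eq:cover} excludes overflow. Cells may overlap, coincide or differ in volume, and they may depend on $T$ and on the whole history. The scheme of \cite{li} with $N$ levels per coordinate is zonotopic, with $M=N^n$.

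\begin{remark}
If the decoder outputs the center of a symmetric cell, then $\Err/2$ is the steady-state error bound that the cells certify. It corresponds to the maximum quantization error of \cite{li}. Our lower bounds concern this quantity. They do not apply to a decoder that also maintains a smaller set of another shape.
\end{remark}

\subsection{Objective and approach}
We seek the growth of the smallest possible $\Err$ as $\eps\to0$. The argument of \cite{nair} gives a baseline. Suppose $\Err<\infty$, and let $V$ be the limit superior of the largest cell volume. Then \eqref{eq:cover} and the Brunn--Minkowski inequality give $(MV)^{1/n}\geq(Me^{-\eps}V)^{1/n}+|r\Ball|^{1/n}$. Hence every scheme satisfies
\begin{equation}\label{eq:BM}
\Err\geq c\,\eps^{-1}.
\end{equation}
Our main results are as follows.

\begin{theorem}\label{thm:plane}
Consider \eqref{eq:plant} with $A=aI+J_2$, $a>0$, under Assumption \ref{ass:W}. Every symmetric scheme, and in particular every zonotopic scheme, satisfies $\Err\geq c\,\eps^{-4/3}$.
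\end{theorem}

\begin{theorem}\label{thm:upper}
Consider \eqref{eq:plant} under Assumptions \ref{ass:A} and \ref{ass:W}. Let $m$ be the size of the largest Jordan block of $A$ over $\mathbb C$. There is a scheme with
\begin{equation*}
\Err\leq C\eps^{-2m/(m+1)}
\end{equation*}
in which the cells at each transmission are translates of one parallelotope.
\end{theorem}

A fixed change of coordinates affects only the constants. Together with \eqref{eq:BM}, the two theorems therefore settle the planar case.

\begin{corollary}
Let $n=2$ and let Assumptions \ref{ass:A} and \ref{ass:W} hold. The infimum of $\Err$ over zonotopic schemes is of order $\eps^{-1}$ if $A$ is diagonalizable over $\mathbb C$, and of order $\eps^{-4/3}$ otherwise. Two generators suffice in both cases.
\end{corollary}

The next result is proved in Appendix \ref{app:high}. It does not match Theorem \ref{thm:upper}.

\begin{theorem}\label{thm:high}
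Consider \eqref{eq:plant} with $A=aI+J_n$, $a>0$, $n\geq3$, under Assumption \ref{ass:W}. Every symmetric scheme satisfies
\begin{equation*}
\Err\geq c\,\eps^{-\frac32+\frac1{2n}}\big/\sqrt{\ln(1/\eps)}.
\end{equation*}
\end{theorem}

The intuition for $4/3$ is as follows. The plant shears each cell, and a symmetric scheme must spend volume to undo this. If it does so every $L$ steps, its cells have aspect ratio about $L$, and a well-prepared correction wastes a fraction $L^{-2}$ of the volume. This is affordable when $\eps L\geq L^{-2}$. The inputs force a thickness of $1/\eps$, which leads to the diameter $L/\eps=\eps^{-4/3}$.

\section{A lower bound for symmetric cells}\label{sec:lower}
We show that $\Phi_F$ is almost additive under coverings that waste little volume. We then choose a bounded $F$ whose average the plant increases. The coverings must cancel this increase, and they can do so only if the cells are elongated.

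\subsection{Coverings with a small excess volume}
Write points as $(x,y)\in\R^{n-1}\times\R$. Over its projection, a polytope $K$ is given by $l_K(x)\leq y\leq u_K(x)$, with $l_K$ convex and $u_K$ concave. For a continuous $\psi(x,y,\xi)$, let
\begin{equation*}
\Psi(K):=\int\big[\psi(x,u_K,\nabla u_K)-\psi(x,l_K,\nabla l_K)\big]dx,
\end{equation*}
where the integral is over the projection of $K$.

\begin{lemma}\label{lem:cover}
Let $P,K_1,\dots,K_M\subseteq\Ball$ be polytopes with $P\subseteq\bigcup_jK_j$, and let $\Delta:=\sum_j|K_j|-|P|$. Let $G:\R\to[0,b]$ be nondecreasing and $\lambda$-Lipschitz. Suppose that, for $\|x\|,|y|,|y'|\leq1$ and all $\xi,\xi'$,
\begin{multline*}
|\psi(x,y,\xi)-\psi(x,y',\xi')|\\
\leq b|y-y'|+\sum_{i=1}^{n-1}|G(\xi_i)-G(\xi_i')|.
\end{multline*}
Then
\begin{equation}\label{eq:almost}
\Big|\sum_j\Psi(K_j)-\Psi(P)\Big|\leq b\Delta+C\sqrt{b\lambda\Delta}.
\end{equation}
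\end{lemma}
\begin{proof}
\emph{Step 1: matching the boundaries.} Fix $x$ and consider the polytopes that meet the vertical line over $x$. Form one list from the numbers $u_{K_j}(x)$ and $l_P(x)$, and a second list from the numbers $l_{K_j}(x)$ and $u_P(x)$. The lists have equal length. For almost every $y$, the number of entries above $y$ in the first list minus that in the second equals
\begin{equation*}
\theta(x,y):=\sum_j\mathbf 1_{K_j}(x,y)-\mathbf 1_P(x,y)\geq0 .
\end{equation*}
Sort both lists, breaking ties by index, and match entries of equal rank. Since $\theta\geq0$, each entry of the first list is at least its partner, and the differences add up to $\int\theta\,dy$.

For a pair $(f,h)$ of boundary functions, let $E_{fh}$ be the set of $x$ at which they are matched. There are $(M+1)^2$ pairs, and
\begin{equation}\label{eq:matched}
\sum_{(f,h)}\int_{E_{fh}}|f-h|\,dx=\Delta .
\end{equation}
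The left side of \eqref{eq:almost} is therefore at most
\begin{equation*}
b\Delta+\sum_{(f,h)}\sum_i\int_{E_{fh}}|G(\partial_if)-G(\partial_ih)|\,dx .
\end{equation*}

\emph{Step 2: one variable.} Let $f$ and $h$ be continuous and piecewise affine on an interval, each with a monotone derivative. Put $\gamma:=G(f')-G(h')$. We claim that for every measurable subset $E$,
\begin{equation}\label{eq:oneD}
\int_E|\gamma|\leq5\Big(b\lambda\int_E|f-h|\Big)^{1/2}.
\end{equation}
Split the interval into maximal intervals $I$ on which $f'\geq h'$ or $f'<h'$. Let $g_I:=\max_I|\gamma|$ and $\Delta_I:=\int_{E\cap I}|f-h|$. On consecutive intervals, $\gamma$ is alternately nonnegative and nonpositive. It is bounded by $b$ and has total variation at most $2b$. Hence $\sum_Ig_I\leq3b$.

Let $s>0$. Since $f-h$ is monotone on $I$ and $|\gamma|\leq\lambda|f'-h'|$, the integral of $|\gamma|$ over $I\cap\{|f-h|\leq s\}$ is at most $2\lambda s$. The rest of $E\cap I$ has length at most $\Delta_I/s$. Thus
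\begin{equation*}
\int_{E\cap I}|\gamma|\leq\inf_{s>0}\Big(2\lambda s+\frac{g_I\Delta_I}{s}\Big)=\sqrt{8\lambda g_I\Delta_I}.
\end{equation*}
Summing over $I$ with the Cauchy--Schwarz inequality gives \eqref{eq:oneD}.

\emph{Step 3: integration.} Apply \eqref{eq:oneD} on the lines parallel to $\sigma_i$, and integrate over the other coordinates of $x$, which lie in $[-1,1]^{n-2}$. The Cauchy--Schwarz inequality and \eqref{eq:matched} give \eqref{eq:almost}.
\end{proof}

\begin{corollary}\label{cor:cover}
Let $n=2$ and let the polygons in Lemma \ref{lem:cover} be symmetric. Let $F$ be a direction function which, as a function of the polar angle, is $\lambda$-Lipschitz, is bounded by $b$, and has variation at most $b$ on $[0,\pi]$. Then \eqref{eq:almost} holds with $\Phi_F$ in place of $\Psi$.
\end{corollary}
\begin{proof}
By \eqref{eq:boundary}, $2\Phi_F=\int Fz_2\nu_2\,dS+\int Fz_1\nu_1\,dS$. The first term is $\Psi$ for $\psi=yF(-\xi,1)$. Lemma \ref{lem:cover} applies with $G(s)$ equal to the variation of $\xi\mapsto F(-\xi,1)$ on $(-\infty,s]$. For the second term, exchange the coordinates.
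\end{proof}

\subsection{A random cell}
Let $V>0$, and let $K,K_1,\dots,K_M$ be symmetric polytopes with $\Lambda K\subseteq\bigcup_jK_j$. With $\mu_i$ and $\nu^i$ referring to $K$, define
\begin{align*}
\eta&:=\frac1V\Big(\sum_j|K_j|-|\Lambda K|\Big),\\
\dr_F&:=\frac1V\sum_i\mu_i\big[F(\Lambda^{-\top}\nu^i)-F(\nu^i)\big],\\
\df_F&:=\frac1V\Big|\sum_j\Phi_F(K_j)-\Phi_F(\Lambda K)\Big|.
\end{align*}

\begin{lemma}\label{lem:random}
Let Assumptions \ref{ass:A} and \ref{ass:W} hold. Suppose a symmetric scheme has $\Err<\infty$, and put $D:=2\Err$. Then there are a number $V>0$, a random tuple $(K,K_1,\dots,K_M)$ as above, and an event $\G$ with the following properties.
\begin{enumerate}
\item[(i)] $|K|\leq V$, $\diam K\leq D$ and $\E\eta\leq2M\eps$.
\item[(ii)] On $\G$, we have $|K|\geq V/2$ and $c/\varrho(K)\leq\eta\leq1/4$. On an event $\G'\subseteq\G$ of probability at least $1/2$, we have $\varrho(K)\geq c/\eps$.
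\item[(iii)] On $\G$, some affine map sends $\Lambda K,K_1,\dots,K_M$ into $\Ball$, with the image of $\Lambda K$ containing $c\Ball$. Its linear part $Q$ satisfies $|\det Q|\asymp1/V$.
\item[(iv)] For every direction function $F$,
\begin{equation*}
\E[\dr_F;\G]\leq\E[\df_F;\G]+C\sqrt\eps\,\sup|F|.
\end{equation*}
\end{enumerate}
\end{lemma}
\begin{proof}
Replace each cell by a symmetric polytope between $K_\omega$ and $K_\omega\oplus\delta\Ball$. If $\|\Lambda\|\delta\leq r/2$, then \eqref{eq:cover} still holds with $\frac r2\Ball$ in place of $\mathcal W_k$. Since $\Err>0$ by \eqref{eq:BM}, for small $\delta$ all cells of sufficiently long words have diameter at most $D$. Let $V$ be the supremum of their volumes. Choose one of them with volume at least $(1-\eps)V$, and call it the root.

Let $v_k\leq1$ and $\eta_k\geq0$ be the averages of $|K|/V$ and of $\eta$ over the $M^k$ descendants $K$ of the root at depth $k$, with $K_j$ the children of $K$. Then $v_{k+1}=e^{-\eps}v_k+\eta_k/M$, so $0\leq\eta_k/M\leq v_{k+1}-v_k+\eps$. It follows that
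\begin{equation}\label{eq:budget}
1-v_k\leq(k+1)\eps,\qquad\sum_{k<s}\eta_k\leq M(s+1)\eps .
\end{equation}
Take $s:=\lceil\eps^{-1/2}\rceil$. Choose $k$ uniformly in $\{0,\dots,s-1\}$, and then $K$ uniformly at depth $k$. This gives (i).

Let $\G$ be the event that $\eta\leq1/4$ and that $K,K_1,\dots,K_M$ all have volume at least $V/2$. By \eqref{eq:budget} and Markov's inequality, its complement has probability at most $C\sqrt\eps$. Hence $\G':=\G\cap\{\eta\leq8M\eps\}$ has probability at least $1/2$.

Put $P:=\Lambda K$. By symmetry, $K$ lies in a slab of width $2\varrho(K)$, so $P$ lies in a slab of width $C\varrho(K)$. Adding to $P$ a segment of length $r$ normal to this slab increases its volume by at least $r|P|/(C\varrho(K))$. The $K_j$ cover the enlarged set, which proves (ii).

For (iii), use coordinates in which $\Ball\subseteq P\subseteq\sqrt n\,\Ball$. On $\G$ we have $|P|\asymp V$, so $V$ becomes of order one. Since $|K_j\setminus P|\leq\eta V\leq V/4$, the convex set $K_j\cap P\subseteq\sqrt n\,\Ball$ has volume at least $c$. It therefore contains a ball of radius $c$. The convex hull of this ball and any point of $K_j$ has volume at most $|K_j|\leq C$, so $K_j\subseteq C\Ball$. Rescaling gives (iii).

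For (iv), let $X:=\big(M^{-1}\sum_j\Phi_F(K_j)-\Phi_F(K)\big)/V$. Since $\Phi_F(\Lambda K)=Me^{-\eps}\sum_i\mu_iF(\Lambda^{-\top}\nu^i)$, we have
\begin{equation*}
\dr_F\leq X+\df_F+\eps\sup|F| .
\end{equation*}
The average of $X$ over the depths telescopes, so $|\E X|\leq2\sup|F|/s$. Also $|X|\leq2\sup|F|$. Therefore $\E[X;\G]\leq C\sqrt\eps\sup|F|$.
\end{proof}

\subsection{The planar Jordan block}
Now let $A=aI+J_2$. We label an edge parallel to $(t,1)^\top$ by $t$, with $t=\infty$ for a horizontal edge, and regard direction functions as functions of $t$. The map $\Lambda$ sends $t$ to $t+T$.

\begin{lemma}\label{lem:edges}
Let $K$ be a symmetric polygon with diameter $d$, vertical extent $H$ and edge labels $t_i$. For every $\ell>0$,
\begin{equation*}
\sum_i\mu_i\frac{\ell}{\ell^2+t_i^2}\geq\frac{|K|\,\ell H^2}{4(d^2+\ell^2H^2)} .
\end{equation*}
\end{lemma}
\begin{proof}
Let $(x_i,y_i)$ be the $i$-th edge vector, and let $s_i(x_i,y_i)$, $s_i>0$, be a longest chord parallel to it. The area of $K$ is at most the length of this chord times the width of $K$ across it. This says that $|K|\leq4s_i\mu_i$. Also $s_i^2(x_i^2+\ell^2y_i^2)\leq d^2+\ell^2H^2$. Hence the $i$-th term equals
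\begin{equation*}
\frac{\mu_i\ell y_i^2}{x_i^2+\ell^2y_i^2}\geq\frac{\ell|K|^2}{16(d^2+\ell^2H^2)}\cdot\frac{y_i^2}{\mu_i}.
\end{equation*}
Finally, $\sum_i|y_i|=2H$, so $\sum_iy_i^2/\mu_i\geq4H^2/|K|$ by the Cauchy--Schwarz inequality.
\end{proof}

\emph{Proof of Theorem \ref{thm:plane}:} We may assume $\Err<\infty$ and apply Lemma \ref{lem:random}. Let $d$ and $H$ refer to the random cell $K$, and let $\varrho=\varrho(K)$. By symmetry, $K$ contains a rhombus with diagonals $d$ and $2\varrho$, so $d\varrho\leq V$. On $\G'$, we thus have $H\geq c/\eps$ and $d\leq\min\{D,CV\eps\}$. For a suitable constant $C_0$, it follows that $d\leq LH$ on $\G'$, where
\begin{equation}\label{eq:L}
L:=C_0\min\{D\eps,V\eps^2\}.
\end{equation}
As $d\geq H$ and $\G'$ is nonempty, $L\geq1$. For a constant $S\geq1$ to be chosen, let
\begin{equation*}
F(t):=\arctan t+\arctan\frac tL-2\arctan\frac t{SL},
\end{equation*}
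with $F(\infty):=0$. This function is continuous at $\infty$. Both $\sup|F|$ and its variation are at most $4\pi$.

\emph{Step 1: the drift.} For $\ell\geq1$,
\begin{equation*}
\frac{c\,\ell}{\ell^2+t^2}\leq\arctan\frac{t+T}\ell-\arctan\frac t\ell\leq\frac T\ell .
\end{equation*}
Apply Lemma \ref{lem:edges} with $\ell=1$ on $\G$, and with $\ell=L$ on $\G'$. Its right side is at least $VH^2/(16D^2)$ and $V/(16L)$, respectively. With
\begin{equation*}
Y:=\frac{\E[H^2;\G]}{D^2}+\frac1L ,
\end{equation*}
we obtain $\E[\dr_F;\G]\geq cY-2T/(SL)$, where $c$ does not depend on $S$. We fix $S$ so large that
\begin{equation}\label{eq:drift}
\E[\dr_F;\G]\geq cY/2 .
\end{equation}

\emph{Step 2: the defect.} On $\G$, take $Q$ from Lemma \ref{lem:random}(iii). The set $\Lambda K$ contains a translate of $cQ^{-1}\Ball$. Its vertical and horizontal extents are at most $CH$ and $CD$. Hence $\|Q^{-\top}\sigma_2\|\leq CH$ and $\|Q^{-\top}\sigma_1\|\leq CD$. By the formula for the inverse of a $2\times2$ matrix,
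\begin{equation*}
\|Q\sigma_1\|\leq CH/V,\qquad\|Q\sigma_2\|\leq CD/V .
\end{equation*}
The polar angle $\vartheta$ of $Q(t,1)^\top$ therefore satisfies
\begin{equation*}
\Big|\frac{dt}{d\vartheta}\Big|=\frac{\|Q(t,1)^\top\|^2}{|\det Q|}\leq C\,\frac{H^2t^2+D^2}V .
\end{equation*}
We have $|F'(t)|\leq4$ and $t^2|F'(t)|\leq4SL$. Thus $F$ is Lipschitz in $\vartheta$ with constant $\lambda:=C(LH^2+D^2)/V$. After the affine map, the excess volume is $|\det Q|V\eta\asymp\eta$. By \eqref{eq:affine} and Corollary \ref{cor:cover}, $\df_F\leq C\eta+C\sqrt{\lambda\eta}$. Since $\E[\lambda;\G]\leq CLD^2Y/V$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:defect}
\E[\df_F;\G]\leq C\eps+C\sqrt{\eps LD^2Y/V}.
\end{equation}

\emph{Step 3: the balance.} By Lemma \ref{lem:random}(iv), \eqref{eq:drift} and \eqref{eq:defect}, we have $Y\leq C\sqrt\eps+C\sqrt{\eps LD^2Y/V}$. Hence
\begin{equation*}
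1/L\leq Y\leq C\sqrt\eps+C\eps LD^2/V .
\end{equation*}
Multiply by $L$. By \eqref{eq:L}, $L\leq CD\eps$ and $L^2\leq CDV\eps^3$, so
\begin{equation*}
1\leq CD\eps^{3/2}+CD^3\eps^4 .
\end{equation*}
One of the two terms is at least $1/2$. In either case, $2\Err=D\geq c\,\eps^{-4/3}$. \hfill$\Box$

\section{Dynamic quantization using moving parallelotopes}\label{sec:upper}
\subsection{The frame of one Jordan block}
Consider a block $aI+J_m$ and an integer period $L\geq1$. The faces of the cell will move with the plant for $L$ steps, after which they are reset. We choose them so that the reset is in companion form: up to sign, it is a cyclic shift of the faces plus multiples of the last one. It then wastes little volume if the cell is thin across that last face.

Let $\phi(s):=\sigma_1^\top e^{sTJ}$. For a \emph{side} $q\in\{0,\dots,m-1\}$ and a \emph{phase} $i\in\{0,\dots,L\}$, define the row vector
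\begin{equation*}
\gamma_{q,i}:=\sum_{j=0}^q(-1)^j\binom mj\phi\big((j-q)L-i\big).
\end{equation*}
Clearly $\gamma_{q,i+1}e^{TJ}=\gamma_{q,i}$. Since $\phi$ is a polynomial of degree less than $m$, its $m$-th differences vanish. This gives $\gamma_{m-1,i}=\pm\phi(L-i)$. Consequently, for $q\leq m-2$,
\begin{equation}\label{eq:reset}
\begin{split}
\gamma_{0,0}&=\pm\gamma_{m-1,L},\\
\gamma_{q+1,0}&=\gamma_{q,L}\pm\tbinom m{q+1}\gamma_{m-1,L}.
\end{split}
\end{equation}

We also need target proportions for the sides. Put $\alpha:=\frac{i+1}{L+1}$ and $\beta:=\frac{L+1-i}{L+1}$. For $m\geq2$ and $0<q<m-1$, let
\begin{equation*}
\tau_{0,i}:=\frac{\alpha^{m-1}}\beta,\quad\tau_{q,i}:=\frac1{\alpha\beta},\quad\tau_{m-1,i}:=\frac{\beta^{m-1}}\alpha .
\end{equation*}
For $m=1$, let $\tau_{0,i}:=1$. Then $\prod_q\tau_{q,i}=1$, and for $q\leq m-2$,
\begin{equation}\label{eq:tauends}
\begin{split}
\tau_{m-1,L}&=\tau_{0,0}=(L+1)^{1-m},\\
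\tau_{q,L}&=\tau_{q+1,0}=L+1 .
\end{split}
\end{equation}
For all $q$ and $i<L$, we also have
\begin{equation}\label{eq:taustep}
|\ln(\tau_{q,i+1}/\tau_{q,i})|\leq C/\min\{i+1,L-i\}.
\end{equation}

\begin{lemma}\label{lem:frame}
For each phase $i$, the $\gamma_{q,i}$ form a basis. This basis and its dual basis $g_{q,i}$ satisfy
\begin{equation*}
\|\gamma_{q,i}\|\leq CL^{m-1}\tau_{q,i},\qquad\|g_{q,i}\|\leq C/\tau_{q,i}.
\end{equation*}
\end{lemma}
\begin{proof}
The case $m=1$ is trivial, so let $m\geq2$. We have $\|\phi(s)\|\leq C(1+|s|)^{m-1}$. Hence $\|\gamma_{0,i}\|\leq C(L\alpha)^{m-1}$, $\|\gamma_{m-1,i}\|\leq C(L\beta)^{m-1}$, and $\|\gamma_{q,i}\|\leq CL^{m-1}$ for every $q$. This gives the first bound.

Identify $g\in\R^m$ with the polynomial $b(s):=\phi(sL-i)g$ of degree less than $m$. The $(j+1)$-th component of $g$ is $b^{(j)}(i/L)/(LT)^j$, and
\begin{equation*}
\gamma_{q,i}\,g=\sum_{j=0}^q(-1)^j\binom mjb(j-q).
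\end{equation*}
These expressions are triangular in $b(0),b(-1),\dots,b(1-m)$, with unit diagonal. So the $\gamma_{q,i}$ form a basis, and the polynomial $b_q$ of $g_{q,i}$ depends only on $q$ and $m$. Thus $\|g_{q,i}\|\leq|b_q(i/L)|+C/L$.

Since $\gamma_{0,i}g=b(0)$ and $\gamma_{m-1,i}g=\pm b(1)$, we have $b_q(0)=0$ for $q\neq0$, and $b_q(1)=0$ for $q\neq m-1$. Also $\alpha\beta\geq1/(L+1)$. Therefore $\|g_{q,i}\|$ is at most $C\beta$ for $q=0$, at most $C\alpha$ for $q=m-1$, and at most $C\alpha\beta$ otherwise. This gives the second bound.
\end{proof}

\subsection{The update law}
After a fixed change of coordinates, $A=A_0+\Omega$. Here $A_0$ is a direct sum of blocks $aI+J$ with $a>0$, of the same sizes as the Jordan blocks of $A$, and $\Omega$ is skew-symmetric and commutes with $A_0$. As in \cite{tatikonda}, we pass to $e^{-kT\Omega}z_k$. This replaces $A$ by $A_0$, and it preserves the trace, diameters, parallelotopes and Assumption \ref{ass:W}. So we assume $A=A_0$.

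In the rest of this section, $a$ and $m$ refer to an individual block. Each block has its own phase, which starts at $0$, and its own period and share
\begin{equation*}
L:=\lceil C_1\eps^{-1/(m+1)}\rceil,\qquad p:=a/\tr A .
\end{equation*}
Note that $e^{aT}=M^pe^{-p\eps}$. Let $D:=C_2\eps^{-1}\max L^{m-1}$, with the maximum taken over the blocks. The constants $C_1,C_2\geq1$ are fixed below. For small $\eps$, we have $\eps L\leq1$.

There are $n$ sides in total, and their shares add up to one. Each side carries an \emph{offset} $\zeta_q$, initially zero. A cell with center $\bar z$ is the parallelotope given in each block by
\begin{equation}\label{eq:cell}
|\gamma_{q,i}(z-\bar z)|\leq h_q:=DM^{\zeta_q}\tau_{q,i}\,e^{-p\eps i/2}.
\end{equation}
The first cell is centered at $z_0$. A transmission consists of the following operations.
\begin{enumerate}
\item \underline{Propagate}: Replace $\bar z$ by $\Lambda\bar z$, increase each phase by one, and multiply each $h_q$ by $M^pe^{-p\eps/2}$.
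\item \underline{Quantize}: Take a side whose offset was largest before this transmission, breaking ties by index. Cut the region into $M$ equal slices along this side, and send the index of a slice containing the state. Update the offsets so that \eqref{eq:cell} describes this slice.
\item \underline{Reset}: In each block whose phase has reached $L$, set the phase to $0$ and move the offset of side $q$ to side $q+1$ modulo $m$. Keep the center, and recompute the cell from \eqref{eq:cell}.
\end{enumerate}
Only the center depends on the transmitted symbols.

\begin{lemma}\label{lem:offset}
The vector $\zeta\in\R^n$ of offsets satisfies $\|\zeta\|\leq C$ at all times, with $C$ independent of $C_1$ and $C_2$.
\end{lemma}
\begin{proof}
A reset only permutes $\zeta$. Let $\mathbf p\in\R^n$ list the shares of the sides, and let $*$ be the side that is cut. The first two operations replace $\zeta$ by $\zeta+\mathbf p-\sigma_*+\delta$, where $\delta$ has the entries $\log_M(\tau_{q,i}/\tau_{q,i+1})$. These entries add up to zero, so the entries of $\zeta$ always do as well. Therefore
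\begin{equation*}
\zeta^\top(\sigma_*-\mathbf p)=\sum_j\mathbf p_j(\zeta_*-\zeta_j)\geq c\|\zeta\| .
\end{equation*}
Expanding the square shows that $\|\zeta+\mathbf p-\sigma_*\|\leq\max\{C,\|\zeta\|-c_0\}$ for a constant $c_0>0$.

It thus suffices to show that the sum of $\|\delta\|$ over any $s$ consecutive transmissions is at most $c_0s+C$. Let $0<\theta<1$. In each block, at most $2/\theta$ phases have $\min\{i+1,L-i\}<1/\theta$. By \eqref{eq:taustep}, the sum is at most
\begin{equation*}
C\theta s+C\theta^{-1}(1+s/\min L).
\end{equation*}
Choose $\theta$ small, and then $\eps_0$ so small that all periods are large.
\end{proof}

\emph{Proof of Theorem \ref{thm:upper}:} By Lemma \ref{lem:offset}, $h_q\asymp D\tau_{q,i}$. We verify \eqref{eq:cover}. Let $z$ lie in the cell and let $\|w\|\leq R$. Lemma \ref{lem:frame} and \eqref{eq:taustep} give
\begin{align*}
|\gamma_{q,i+1}(\Lambda z+w-\Lambda\bar z)|&\leq e^{aT}h_q+R\|\gamma_{q,i+1}\|\\
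&\leq e^{aT}h_q\big(1+CL^{m-1}/D\big).
\end{align*}
For large $C_2$, the last factor is at most $e^{p\eps/2}$. The bound is then at most $M^pe^{-p\eps/2}h_q$, so the propagated region contains the reachable set. The slices cover this region.

Now consider a reset, and let $h_q$ be the half-widths just before it. By \eqref{eq:tauends}, the new half-width of side $q+1$ modulo $m$ is $e^{p\eps L/2}h_q$. Moreover, $h_{m-1}/h_q\leq CL^{-m}$ for $q\leq m-2$. By \eqref{eq:reset}, the new cell contains the slice if
\begin{equation*}
1+2^mCL^{-m}\leq e^{p\eps L/2}.
\end{equation*}
This holds for large $C_1$, because $\eps L^{m+1}\geq C_1^{m+1}$.

Finally, by Lemma \ref{lem:frame}, each cell has diameter at most $2\sum h_q\|g_{q,i}\|\leq CD$, where the sum is over all sides. Since $L^{m-1}/\eps\leq C\eps^{-2m/(m+1)}$ and this exponent increases with $m$, the theorem follows. \hfill$\Box$

\section{Comparison}\label{sec:compare}
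We compare the results with two other cell shapes. We first consider \emph{grid schemes}. At transmission $k$, such a scheme encloses the reachable set in an axis-parallel box and divides coordinate $i$ into $N_{i,k}$ equal parts, where $\prod_iN_{i,k}\leq M$. This allows any time sharing of the bits among the Jordan coordinates.

\begin{proposition}\label{prop:box}
Let $A=aI+J_n$, $a>0$, and let Assumption \ref{ass:W} hold. Every grid scheme has $\Err\geq c\,\eps^{-n}$. For $M=N^n$, the set-based scheme of \cite{li} has $\Err\asymp\eps^{-n}$.
\end{proposition}
\begin{proof}
Let $l_i^k$ be the half-widths of the cells along any sequence of symbols. They are positive for $k\geq1$. Put $l^k_{n+1}:=r/(Te^{aT})$. Then $N_{i,k}l_i^{k+1}\geq e^{aT}(l_i^k+Tl_{i+1}^k)$. At each step, $\ln\prod_{i\leq n}l_i^k$ therefore grows by at least
\begin{equation*}
\sum_{i\leq n}\ln\big(1+Tl^k_{i+1}/l^k_i\big)-\eps .
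\end{equation*}
If $\Err<\infty$, the sum must be at most $2\eps$ for infinitely many $k$. For these $k$, we have $l_i^k\geq c\,l^k_{i+1}/\eps$ for all $i$, so $l_1^k\geq c\,\eps^{-n}$.

As $\Lambda$ has nonnegative entries, the update law of \cite{li} reads $l^{k+1}=e^{-\eps/n}e^{TJ}l^k+\beta_{ue}^k\mathbf 1/N$. Hence $\Err\leq C\sum_{k\geq0}e^{-k\eps/n}(1+k)^{n-1}\leq C\eps^{-n}$.
\end{proof}

Without symmetry, new edge directions can be created at no cost in volume. The next result is proved in Appendix \ref{app:trap}. Since a trapezoid is a constrained zonotope, it also shows that constrained zonotopes outperform zonotopes of any order by a polynomial factor for this plant.

\begin{proposition}\label{prop:trap}
Let $A=aI+J_2$, $a>0$, and let Assumption \ref{ass:W} hold. There is a scheme with trapezoidal cells and $\Err\leq C\eps^{-1}\ln(1/\eps)$.
\end{proposition}

Table \ref{tab:compare} collects the exponents.
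\begin{table}[ht]
\centering
\caption{Exponent of $1/\eps$ in the best guaranteed error for $A=aI+J_n$, $a>0$}
\label{tab:compare}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Cells & $n=2$ & $n\geq3$\\
\hline
Grid schemes, including \cite{li} & $2$ & at least $n$\\
\hline
Zonotopes of any order & $4/3$ & in $[\frac32-\frac1{2n},\,2-\frac2{n+1}]$\\
\hline
Trapezoids & $1$ & --\\
\hline
\multicolumn{3}{l}{The entry $2$ is a lower bound, attained when $M=N^2$.}
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclude}
For an unstable planar Jordan block with full-dimensional bounded inputs, the guaranteed error of zonotopic dynamic quantization can be lowered from order $\eps^{-2}$ to order $\eps^{-4/3}$, and no further. Additional generators and additional memory do not change this order, whereas giving up central symmetry does. For a single Jordan block of size $n\geq3$, the optimal zonotopic exponent lies between $3/2-1/(2n)$ and $2-2/(n+1)$. Its exact value remains open.

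\appendix

\subsection{Proof of Theorem \ref{thm:high}}\label{app:high}
We may assume $2\Err\leq\eps^{-2}$ and apply Lemma \ref{lem:random}. Define $L$ by $L^{n-1}=C_1D\eps$, with a large constant $C_1$. Since $D\eps\geq c$ by \eqref{eq:BM}, the choice of $C_1$ makes $L$ as large as needed.

\emph{Step 1: the direction function.} Every orbit of the flow $e^{-sJ^\top}$ on projective space converges to the line through $\sigma_n$. The only invariant probability measure is therefore the point mass at this line. The function $\chi(\nu):=1-\nu_n^2/\|\nu\|^2$ vanishes there. Its time averages tend to zero uniformly in $\nu$, since otherwise a weak limit of orbit averages would be another invariant measure. Fix $S$ such that all averages over $[0,S]$ are at most $1/(32n)$, and put
\begin{equation*}
F_0(\nu):=-\int_0^S(1-s/S)\,\chi(e^{-sJ^\top}\nu)\,ds .
\end{equation*}
This is a smooth direction function. Integration by parts shows that its derivative along the flow is at least $\chi-1/(32n)$.

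Let $\Gamma:=\operatorname{diag}(L^{n-1},\dots,L,1)$ and $F(\nu):=F_0(\Gamma\nu)$. Since $\Gamma e^{-TJ^\top}=e^{-(T/L)J^\top}\Gamma$,
\begin{equation}\label{eq:driftn}
F(\Lambda^{-\top}\nu)-F(\nu)\geq\frac TL\Big(\chi(\Gamma\nu)-\frac1{32n}-\frac CL\Big).
\end{equation}

\emph{Step 2: the drift.} Let $2s\leq D$ be the length of the chord of $K$ through its center parallel to $\sigma_1$. By symmetry, it is a longest chord in this direction. Let $d_i\geq\varrho(K)$ be the distance from the center to the hyperplane of facet $i$. Then $Z_i:=s|\nu^i_1|/d_i\leq1$, and
\begin{equation*}
\sum_i\mu_iZ_i=\frac sn\int_{\partial K}|\nu_1|\,dS\geq\frac{|K|}n ,
\end{equation*}
because the integral is twice the volume of the projection of $K$ along $\sigma_1$. So the facets with $Z_i\geq1/(2n)$ have total cone volume at least $|K|/(2n)$.

On $\G'$, these facets satisfy $|\nu_1^i|\geq\varrho(K)/(nD)\geq c/(D\eps)$. For large $C_1$, this gives $L^{n-1}|\nu^i_1|\geq1$, and hence $\chi(\Gamma\nu^i)\geq1/2$. By \eqref{eq:driftn} and $\chi\geq0$,
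\begin{equation*}
\E[\dr_F;\G]\geq\frac TL\Big(\frac1{16n}-\frac1{32n}-\frac CL\Big)\geq\frac cL .
\end{equation*}

\emph{Step 3: the defect.} On $\G$, the matrix $Q$ of Lemma \ref{lem:random}(iii) has condition number at most $CD/\varrho(K)\leq CD\eta$. The condition number $\kappa$ of $\Gamma Q^\top$ thus satisfies $\kappa\leq CL^{n-1}D\eta$. After composing the affine map with an orthogonal one, we have $\Gamma Q^\top=U\Sigma$, with $U$ orthogonal and $\Sigma$ positive diagonal. Then $\tilde F:=F\circ Q^\top$ satisfies
\begin{equation*}
|\partial_i\tilde F(\nu)|\leq\frac{C\Sigma_{ii}}{\|\Sigma\nu\|}\leq C\min\Big\{\frac\kappa{\|\nu\|},\frac1{|\nu_i|}\Big\}.
\end{equation*}

Fix smooth direction functions $\theta_1,\dots,\theta_n$ with sum one, such that $\theta_j$ vanishes where $|\nu_j|\leq\|\nu\|/n$. By \eqref{eq:boundary}, $n\Phi_{\theta_n\tilde F}$ is the functional $\Psi$ for
\begin{equation*}
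\psi(x,y,\xi)=(\theta_n\tilde F)(-\xi,1)\,(y-x^\top\xi).
\end{equation*}
This function vanishes for $\|\xi\|\geq n$. For $\|x\|,|y|\leq1$, it satisfies $|\partial_y\psi|\leq C$ and $|\partial_{\xi_i}\psi|\leq C\min\{\kappa,1/|\xi_i|\}$. Lemma \ref{lem:cover} therefore applies with $G'(s)=C\min\{\kappa,1/|s|\}$ on $[-n,n]$ and $G'=0$ elsewhere. We can take $\lambda=C\kappa$ and $b=C\ln(1/\eps)$, since $\kappa\leq C\eps^{-3}$. The other $\theta_j$ are handled by permuting the coordinates. Summing over $j$ and using \eqref{eq:affine},
\begin{equation*}
\df_F\leq Cb\eta+C\sqrt{b\kappa\eta}\leq C\eta\big(b+\sqrt{bL^{n-1}D}\big).
\end{equation*}
As $\E\eta\leq C\eps$ and $D\eps\asymp L^{n-1}$, we get $\E[\df_F;\G]\leq C\sqrt{b\eps}\,L^{n-1}$.

\emph{Step 4: the balance.} Lemma \ref{lem:random}(iv) now gives $1/L\leq C\sqrt{b\eps}\,L^{n-1}$. Hence
\begin{equation*}
D\geq cL^{n-1}/\eps\geq c\,\eps^{-1}(b\eps)^{-(n-1)/(2n)},
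\end{equation*}
which implies the theorem. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:trap}}\label{app:trap}
Put $h_0:=C_1/\eps$, $t_0:=C_2\ln(1/\eps)$, $V:=C_3t_0h_0^2$ and $v:=\eps V/8$. The constants are chosen large in the order $C_2,C_3,C_1$. Each cell $K$ will be a trapezoid with two horizontal sides and the following properties.
\begin{itemize}
\item Its height $h$ lies in $[h_0/(2M),h_0]$.
\item Each lateral side is parallel to some $(t,1)^\top$ with $0\leq t\leq t_0$, and carries a \emph{credit} in $[v,V/(4M)]$.
\item Its area plus its two credits equals $V$. In particular, $|K|\geq3V/4$.
\end{itemize}
The first cell is a rectangle of height $h_0$ containing $z_0$, with both credits equal to $v$.

Given $K$, move the four sides of $\Lambda K$ outward by $R$. The resulting trapezoid $P$ contains the reachable set. Its height lies between $h$ and $M^{2/3}h$. Its horizontal chords have length of order $V/h_0$ and differ by at most $Ct_0h_0$, so their ratios are at most $1+C/C_3$. For large $C_1$,
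\begin{equation}\label{eq:slack}
|P|\leq Me^{-\eps}|K|+CV/h_0\leq M|K|-2Mv .
\end{equation}

If the height of $P$ exceeds $h_0$, cut $P$ by horizontal lines into $M$ pieces of equal area. Each piece inherits both credits. For large $C_3$, the heights of the pieces lie between $h_0/(2M)$ and $M^{-1/6}h$.

Otherwise, cut $P$ by vertical lines into $M$ pieces. Multiply the credits of the two old lateral sides by $M$, and give each new side the credit $v$. Place the cuts so that area plus credits is the same for all pieces. By \eqref{eq:slack}, this common value is at most $V$. It is at least $|P|/M$, so each piece has area at least $V/4$. The part of $P$ in the vertical strip spanned by a lateral side has area at most $(t_0+T)h_0^2\leq2V/C_3$. Hence the cuts miss the lateral sides, and the pieces are trapezoids of the same height as $P$.

In both cases, area plus credits is now at most $V$ for each piece. If the credit of a side exceeds $V/(4M)$, replace this side by the vertical one through its outermost point, and reset its credit to $v$. This adds an area of at most $2V/C_3$, which is less than the credit released. Then move a lateral side outward until area plus credits equals $V$.

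It remains to check that $t\leq t_0$. A horizontal cut requires $h>M^{-2/3}h_0$, so at most four occur in a row. Until it is reset, a surviving side therefore has its credit multiplied by $M$ at least once in every five steps. It is thus made vertical within $C\ln(1/\eps)$ steps, with $C$ depending only on $M$. As $t$ starts at zero and grows by $T$ per step, $t\leq t_0$ for large $C_2$.

Every cell has diameter at most $CV/h_0\leq C\eps^{-1}\ln(1/\eps)$. \hfill$\Box$

\end{document}
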